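# Finite-sample confidence bounds in the particle filter

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what one run of a particle filter can certify about the normalizing constant it approximates, when nothing is assumed about the model. From the weights and genealogy of a run with $N$ particles and $n$ time steps, we construct a lower confidence bound whose level is guaranteed in every Feynman–Kac model, for all $n$ and $N$. In regular models this guarantee costs nothing to first order: the bound has the same limit law as the normal-theory bound computed with the true asymptotic bias and variance. This holds when $n$ is fixed, when $n=o(N)$, and again when $N\ll n\le N^{3-\epsilon}$, where the bound exceeds the particle estimate by a factor exponential in $n/N$. No valid bound has this property in all regular models when $n$ is proportional to $N$, or when $n$ is of order $N^3$ or more. The construction uses unbiased genealogical estimators of the powers of the normalizing constant, and a control variate that never has to be computed.

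## 1 Introduction

The Monte Carlo error of a particle filter can be assessed from a single run. Chan and Lai (2013) and Lee and Whiteley (2018) showed that the Eve indices, which record the initial ancestor of each particle, yield consistent estimators of asymptotic variances. The estimators of Lee and Whiteley also have an exact unbiasedness property. Later work improved stability (Olsson and Douc, 2019; Mastrototaro and Olsson, 2023; Janati El Idrissi et al., 2024) and treated adaptive algorithms and other second-order quantities (Du and Guyader, 2021; Cérou et al., 2026). The resulting confidence statements are asymptotic. Concentration inequalities (Del Moral et al., 2012) hold for finite $N$, but contain mixing constants that a user seldom knows.

The standard single-run guarantee that needs no assumptions is Markov's inequality: if $Z^N$ is the unbiased estimate of a normalizing constant $Z$, then $Z\ge\alpha Z^N$ with probability at least $1-\alpha$ (see, e.g., Grosse et al., 2015). This does not become tight as $N$ grows, and over long horizons it inherits the whole downward bias of $\log Z^N$. Better assumption-free bounds are available from independent replicates (Gaffke, 2005; Vovk and Wang, 2021; Vlassis and Thomas, 2026).

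We show that a single run of the unmodified algorithm gives a lower bound that is as widely valid as Markov's and, in regular models, as accurate as the central limit theorem. We also identify the horizons over which this is possible. They form two separate ranges, $n\ll N$ and $N\ll n\ll N^3$, the upper end being located to within a factor $N^\epsilon$.

## 2 Particle filters

### 2.1 Notation and conventions

We write $\mu(f)$ for $\int f\,d\mu$, $[N]=\{1,\dots,N\}$, and $z_\alpha$ for the upper $\alpha$-quantile of $\mathcal N(0,1)$. The level $\alpha\in(0,1)$ is fixed and $N\ge2$. Limits are taken as $N\to\infty$, with $n$ allowed to depend on $N$. Positive constants $c,C$ may depend on the model and on $\alpha$, but not on $N$ or on time indices. The symbols $\tilde O$ and $\tilde O_p$ hide fixed powers of $\log N$.

### 2.2 Feynman–Kac models

Let $X_1,\dots,X_n$ be a Markov chain with initial law $M_1$ and kernels $M_2,\dots,M_n$. Let $G_1,\dots,G_n$ be positive measurable functions, called potentials, such that
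$$Z=\mathbb E\prod_{p=1}^nG_p(X_p)<\infty .$$
A *model* is any such specification. For a hidden Markov model, $Z$ is the marginal likelihood. Let $\pi$ be the law of the path reweighted by $Z^{-1}\prod_pG_p(X_p)$. For $p\le q$ define
$$Q_{p,q}f(x)=\mathbb E\Big\{f(X_q)\prod_{r=p}^{q-1}G_r(X_r)\ \Big|\ X_p=x\Big\},\qquad h_{p,q}=Q_{p,q}G_q,\qquad \eta_p(f)=\frac{M_1(Q_{1,p}f)}{M_1(Q_{1,p}1)},$$
and
$$h_p=\frac{h_{p,n}}{\eta_p(h_{p,n})},\qquad v_{p,n}=\eta_p(h_p^2)-1,\qquad \sigma_n^2=\sum_{p=1}^nv_{p,n},\qquad \tau^2=\frac{\sigma_n^2}{N}.$$
The time-$p$ marginal of $\pi$ has density $h_p$ with respect to $\eta_p$.

The following conditions are used to assess accuracy, and never to prove validity.

**(A1)** There is $\kappa<\infty$ such that $G_p(x)\le\kappa G_p(x')$ and $M_{p+1}(x,\cdot)\le\kappa M_{p+1}(x',\cdot)$ for all $p,x,x'$.

**(A2)** $\sigma_n^2/n=\sigma^2+O(1/\log n)$ for some $\sigma^2>0$.

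For time-homogeneous models satisfying (A1), $\sigma_n^2/n$ converges at rate $1/n$ (Bérard et al., 2014, Corollary 3.4). Then (A2) only asks that the limit be positive.

### 2.3 Particle approximations

**Algorithm 1.** The particle filter.

1. Draw $\zeta_1^1,\dots,\zeta_1^N$ independently from $M_1$, and set $E_1^i=i$.
2. For $p=2,\dots,n$, independently for each $i\in[N]$: choose a parent $j$ with probability proportional to $G_{p-1}(\zeta_{p-1}^j)$, draw $\zeta_p^i\sim M_p(\zeta_{p-1}^j,\cdot)$, and set $E_p^i=E_{p-1}^j$.

Let $\eta_p^N$ be the empirical measure of generation $p$, and $Z^N=\prod_p\eta_p^N(G_p)$. Write $\mathcal F_p$ for the history up to time $p$, and $\Phi_p$ for the conditional law of $\zeta_p^i$ given $\mathcal F_{p-1}$.

For fixed $n$ and bounded potentials, $\sigma_n^2$ is the asymptotic variance of $Z^N/Z$. More generally $\log(Z^N/Z)$ is approximately $\mathcal N(-\tau^2/2,\tau^2)$, as Bérard et al. (2014) proved for $n$ proportional to $N$. A user who knew $\tau$ and trusted this approximation would report
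$$\log Z^N+\tau^2/2-z_\alpha\tau \tag{1}$$
as a lower confidence bound for $\log Z$.

### 2.4 A confidence bound

The *record* of a run consists of the numbers $G_p(\zeta_p^i)$ and the parent indices. A *bound* $L$ is a function of the record and of independent random numbers, so it involves no further simulation from the model.

A bound is *valid* if $\mathbb P(L>Z)\le\alpha$ in every model. It is *sharp* in a given model, along a sequence $n=n(N)$, if
$$(\log L-\log Z)/\tau\to\mathcal N(-z_\alpha,1)\quad\text{in distribution}.$$
This is how (1) behaves under the normal approximation.

**Theorem 1.** *The bound $L$ constructed in Section 4 is valid for all $n$ and $N$. It is sharp in each of the following cases:*

1. *$n$ is fixed, the potentials are bounded and $\sigma_n>0$;*
2. *(A1)–(A2) hold, $n\to\infty$ and $n/N\to0$;*
3. *(A1)–(A2) hold, $n/N\to\infty$ and $n=O(N^{3-\epsilon})$ for some $\epsilon>0$.*

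*In case 3, $\log L$ differs from (1) by $o_p(\tau)$.*

In case 3 we therefore have $L/Z^N=\exp\{(1+o_p(1))\tau^2/2\}$. The run certifies that its own estimate is exponentially too small, and the certificate needs no assumption on the model.

The two excluded ranges of $n$ cannot be recovered by any other construction.

**Theorem 2.**

1. *For each $t\in(0,\infty)$ there is a time-homogeneous model satisfying (A1)–(A2) in which no valid bound is sharp when $n/N\to t$.*
2. *There is a time-homogeneous model satisfying (A1)–(A2) in which every valid bound obeys*
$$\mathbb P(L>2\omega Z)\le\alpha+N\omega,\qquad \omega=\exp\{-(n-1)/(648N^2)\}.$$
*In this model no valid bound is sharp when $\liminf n/N^3>0$.*

Only lower bounds are possible at this level of generality. Adding an absorbing state with initial probability $\delta$ and very large potentials changes the record with probability at most $N\delta$, and makes $Z$ as large as we please.

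Proofs not given in the text are in the appendix.

## 3 Moment properties of the Eve families

### 3.1 Powers of the normalizing constant

Let $s_i$ be the proportion of $\sum_jG_n(\zeta_n^j)$ contributed by particles with $E_n^j=i$. For $k\in[N]$ define
$$D_k=\sum_{i_1,\dots,i_k\text{ distinct}}s_{i_1}\cdots s_{i_k},\qquad c_k=\prod_{j=1}^{k-1}\Big(1-\frac jN\Big),\qquad U_k=\frac{(Z^N)^kD_k}{c_k^{\,n}}.$$

When $D_k>0$, draw a $k$-tuple $J_n$ of terminal particles with distinct Eve indices, with probability proportional to the product of their potentials. Let $J_p$ be the tuple of their ancestors at time $p$. We call these particles, and the $k$ paths they form, *marked*.

**Lemma 1.** *We have $\mathbb E(U_k)=Z^k$. Under the probability measure $(U_k/Z^k)\cdot\mathbb P$:*

1. *$J_1,\dots,J_n$ are independent and uniform on the $k$-tuples of distinct indices;*
2. *the marked paths are independent of these indices and of one another, each with law $\pi$;*
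3. *given the indices and marked paths, the unmarked particles are generated sequentially as in Algorithm 1.*

The case $k=1$ is the conditional particle filter of Andrieu et al. (2010). The case $k=2$ underlies the estimator of Lee and Whiteley (2018), who remark that their argument extends to higher moments; see also Del Moral et al. (2009). For independent observations, the corresponding symmetric polynomials are used for testing by Vovk and Wang (2021) and Ming et al. (2026a).

Let $\rho=\sum_is_i^2$. The Lee–Whiteley estimator of the relative variance of $Z^N$ is $1-(1-\rho)(1-1/N)^{-n}$. The next lemma, a special case of the Moon–Moser inequality for clique densities, shows that $\rho$ controls every $D_k$.

**Lemma 2.** $D_k\ge\prod_{j=1}^{k-1}(1-j\rho)_+$.

Markov's inequality for $U_k$ now turns that variance estimator into a finite-sample statement.

**Corollary 1.** *For each fixed $k\in[N]$, the following bound is valid:*
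$$Z^N\Big\{\alpha\prod_{j=1}^{k-1}\frac{(1-j\rho)_+}{(1-j/N)^n}\Big\}^{1/k}.$$

In case 2 of Theorem 1, take $k\sim\{2\log(1/\alpha)\}^{1/2}/\tau$. Lemmas 9 and 10 below show that the logarithm of this bound is then at least $\log Z^N-\{2\log(1/\alpha)\}^{1/2}\tau-o_p(\tau)$. Obtaining the constant $z_\alpha$, or any improvement on Markov's inequality once a single Eve remains, needs a further idea.

### 3.2 An unobserved control variate

Let $g_p$ be a function with values in $[0,b]$, determined by generation $p-1$. It may depend on the unknown model. Put $\theta=k/N$ and
$$\bar g_p=g_p-\Phi_p(g_p),\qquad w_p=\Phi_p(\bar g_p^2),\qquad S=\sum_{p=1}^n\eta_p^N(\bar g_p).$$
For any function $f_p$, write $f_p^*$ for its average over the marked particles at time $p$. Define
$$\mathcal E=\frac{U_k}{Z^k}\prod_{p=1}^n\prod_{j\notin J_p}\frac{\exp\{-\theta\bar g_p(\zeta_p^j)\}}{\Phi_p(e^{-\theta\bar g_p})},$$
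with $\mathcal E=0$ when $U_k=0$.

**Lemma 3.** *The measure $\tilde{\mathbb P}=\mathcal E\cdot\mathbb P$ is a probability. It has the description in Lemma 1, except that the joint law of each unmarked particle $\zeta_p^j$ and its parent is reweighted in proportion to $\exp\{-\theta g_p(\zeta_p^j)\}$. If $\theta b\le1$ and $U_k>0$, then*
$$\frac{\log\mathcal E}{k}\ \ge\ \frac{\log U_k}{k}-\log Z-S+\theta\sum_{p=1}^n\Big\{g_p^*-\Phi_p(g_p)-\frac{w_p}2\Big\}-\frac{n\theta^2b^3}{4}. \tag{2}$$

Markov's inequality for $\mathcal E$ thus bounds $\log Z+S$ from below, at a cost of order $1/k$. This cost is negligible when $k\tau\to\infty$. We cannot compute $S$, but in every model it is a martingale with increments at most $b/N$, so its quantiles can be bounded.

The remaining sum in (2) measures how much fitter the marked particles were than their contemporaries. When $g_p\approx h_p$ it contributes about $k\tau^2/2$, which offsets the bias of $k^{-1}\log U_k$. Our task is to choose such a $g_p$ in a way that lets this sum be estimated from the record in every model.

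## 4 The bounds

### 4.1 Filters within a filter

Fix sizes $m_0\ge m_1\ge\cdots\ge1$. A *subfilter* starts from $m_0$ particles of some generation $p$. A particle of generation $p+i$ is *eligible* for the subfilter if its parent belongs to it. The subfilter retains the first $m_i$ eligible particles in index order, and *fails* if there are too few. Its *output* is the product, over its generations, of the mean potential of its members.

**Lemma 4.** *Consider subfilters with disjoint initial sets at time $p$. On an enlarged probability space there are particle systems that agree with them until failure and that, given $\mathcal F_p$, evolve as independent particle filters with the prescribed sizes.*

We call these systems the *completed* subfilters. They are used only in proofs.

### 4.2 Short horizons

Suppose $n\le N^{1/20}$. Let $m=\lfloor N^{2/5}\rfloor$ and $B=\lfloor N/m\rfloor$. Start $B$ disjoint subfilters at time 1 with sizes $m_i=m-i\lfloor m^{3/4}\rfloor$, which are positive for $i<n$. Let $Z_1,\dots,Z_B$ be their outputs at time $n$, with $Z_i=0$ on failure. Define $L$ as the lower $\alpha$-quantile, given the record, of
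$$\sum_{i=1}^Bd_iZ_i,\qquad (d_0,\dots,d_B)\sim\text{Dirichlet}(1,\dots,1).$$

This is the bound of Gaffke (2005). We use the following theorem of Vlassis and Thomas (2026), also stated in Ming et al. (2026b, Theorem 2.1). If $Y_1,\dots,Y_B$ are independent and nonnegative with means at most 1, and $K(y)=\mathbb P(\sum_{i\ge1}d_iy_i\le1)$, then $\mathbb P\{K(Y)\le\alpha\}\le\alpha$.

By Lemma 4, the $Z_i/Z$ are dominated by independent nonnegative variables $Y_i$ of mean 1. Since $K$ is nonincreasing, $L>Z$ implies $K(Y)\le\alpha$. Hence $L$ is valid.

### 4.3 Probes

For longer horizons, set
$$\ell=\lceil(\log N)^2\rceil,\qquad m_i=2\ell^5-i\ell^4\quad(0\le i\le\ell),\qquad b=8\ell^5 .$$
A *probe* at time $p$ consists of disjoint subfilters numbered $0,\dots,\ell$, with these sizes, run until $t=\min(p+\ell,n)$.

One initial member of subfilter 0 is the *target*. Each of its children tosses a fair coin and is eligible only if a prescribed side shows. Correspondingly, the target's potential is halved in all calculations for this subfilter.

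Let $Z_0,\dots,Z_\ell$ be the outputs. Let $s$ be the proportion of the final total potential of subfilter 0 carried by descendants of the target, or by the target itself if $t=p$. The *value* of the probe is
$$2m_0s\sum_{i=0}^{\ell}\prod_{j=1}^i\Big(1-\frac{Z_j}{Z_0}\Big) \tag{3}$$
if no subfilter fails and $|1-Z_j/Z_0|\le1/2$ for all $j$, and is zero otherwise. It lies in $[0,b]$. The series is a truncated form of the reciprocal estimator of Booth (2007), and removes the bias due to self-normalization in $s$.

An *ideal* probe is formed in the same way from independent particle filters, whose initial particles other than the target are independent draws from $\Phi_p$. From now on,
$$g_p(x)=\text{the expected value of an ideal probe at time $p$ with its target at $x$}.$$

At each time $p$ we read four probe values from the record.

* $a_p$ and $a_p'$ both have particle 1 as target, and use opposite sides of the coins.
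* $a_p''$ has particle 2 as target. The other initial particles of these three probes form fixed disjoint sets.
* $a_p^*$ has as target a marked particle chosen uniformly, afresh at each $p$. Its other initial particles are the first unmarked ones, and marked particles are never eligible for it.

Put $\hat w_p=a_p(a_p'-a_p'')$. We enlarge $\mathcal F_p$ to include the coins and the completions of the first three types of probe, up to time $p$. Let $\tilde{\mathcal F}_p$ further include $J_1,\dots,J_p$ and the random variables used up to time $p$ by probes of the fourth type.

**Lemma 5.** *In every model, the completed probes satisfy*
$$\mathbb E(a_p''\mid\mathcal F_{p-1})=\Phi_p(g_p),\qquad \mathbb E(\hat w_p\mid\mathcal F_{p-1})=w_p,\qquad |\tilde{\mathbb E}(a_p^*-g_p^*\mid\tilde{\mathcal F}_{p-1})|\le\theta b^4 .$$

### 4.4 Long horizons

Suppose $n>N^{1/20}$. Define
$$\Lambda=1+|\log(n/N)|,\qquad k=\lceil\Lambda(N/n)^{1/2}\rceil,\qquad \beta=\frac{\alpha}{8\Lambda^{1/4}},\qquad \lambda=\log(1/\beta),$$
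and let $n_1=\lceil n^{1/2}\rceil$ and $n_0=n_1+\ell$. If $N<kb^2$ or $n\le n_0$, which happens for only finitely many $N$, take $L=\alpha Z^N$. Otherwise proceed as follows.

**Algorithm 2.** The long-horizon bound.

1. If $U_k=0$, or any probe for $a_p,a_p',a_p''$ fails, return $L=0$.
2. Draw the marked paths and compute
$$\Gamma=\frac{\log U_k}{k}+\theta\sum_{p=1}^n\Big(a_p^*-a_p''-\frac{\hat w_p}{2}\Big)-\frac{2\lambda}{k}-nk\theta^2b^6 .$$
3. Compute
$$v=\Big(1+\frac{\beta^3}2\Big)\frac{n}{n_1N}\sum_{p\le n_1}\hat w_p,\qquad \hat V=\frac1N\sum_{p>n_0}\hat w_p,\qquad \Delta=\frac{b^3(n\lambda)^{1/2}}N .$$
Return $L=0$ unless $(1-\beta^3)v+\Delta\le\hat V\le v-\Delta$ and $v\ge\{14b/(N\beta^4)\}^2$.
4. Return $L$, where
$$\log L=\Gamma-(z_{\alpha-7\beta}+2\beta)v^{1/2}-b(n_0\lambda/N)^{1/2}.$$

Steps 3 and 4 subtract an upper quantile of $S$, using a forecast $v$ of its variance made early in the run. The core of the construction is the following inequality.

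**Proposition 1.** *Let $\Gamma$ be computed with the completed $a_p,a_p',a_p''$, and set $\Gamma=-\infty$ if $U_k=0$. In every model,*
$$\mathbb P(\Gamma>\log Z+S)\le2\beta .$$

In regular models we shall show that $\Gamma=\log Z+S+o_p(\tau)$, so nothing is lost in this inequality to first order.

## 5 Discussion

### 5.1 The two obstructions

When $n$ is proportional to $N$, the number of surviving Eves stays bounded in probability, and they may all have been lucky. A valid bound must allow a constant factor for this. That allowance is negligible compared with $\tau$ once $n\gg N$.

The obstruction at $N^3$ is different. At each step the law of a surviving path differs from $\pi$ by order $1/N$. Such paths can therefore be confined to a set of $\pi$-probability $e^{-cn/N^2}$, and the record says nothing about the final potential outside that set. The loss $n/N^2$ reaches the order of $\tau$ when $n\asymp N^3$.

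### 5.2 Final remarks

The tuning constants in Section 4 were chosen to keep the proofs short, and Algorithm 2 as stated takes effect only for extremely large $N$. Theorem 1 should be read as a statement about the information in a run. Corollary 1, by contrast, can be used at any $N$ and costs no more than the usual variance estimator.

We have not treated horizons that are $o(N^3)$ but exceed every $N^{3-\epsilon}$, or resampling schemes other than multinomial. Finding a version of Algorithm 2 that is effective at moderate $N$ also remains open.

## Appendix

### A.1 Proofs of Lemmas 1–5

*Proof of Lemma 1.* Lineages with distinct Eves are disjoint at all times. Fix $J_1,\dots,J_n$. The joint law of the run and the marks is a product of one factor for each particle and the factor $D_k^{-1}\prod_{j\in J_n}[G_n(\zeta_n^j)/\{N\eta_n^N(G_n)\}]$. The factors belonging to one marked path $x$ multiply to
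$$M_1(dx_1)\prod_{p=2}^nM_p(x_{p-1},dx_p)\prod_{p=1}^n\frac{G_p(x_p)}{N\eta_p^N(G_p)}=\frac{Z\,\pi(dx)}{N^nZ^N}.$$
Multiplication by $U_k/Z^k$ therefore leaves $(N^kc_k)^{-n}\pi^{\otimes k}$ times the factors of the unmarked particles. Since $N^kc_k$ is the number of $k$-tuples of distinct indices, this is the stated probability measure. ∎

*Proof of Lemma 2.* Let $I_1,I_2,\dots$ be independent with law $(s_i)$. If $D_j>0$, then
$$D_{j+1}/D_j=1-j\,\mathbb E(s_{I_1}\mid I_1,\dots,I_j\text{ distinct}).$$
The conditional law of $I_1$ is proportional to $s_ie_i$, where $e_i$ is the elementary symmetric polynomial of degree $j-1$ in $(s_r)_{r\ne i}$. The sequences $(e_i)$ and $(s_i)$ are oppositely ordered. By Chebyshev's sum inequality the conditional mean is at most $\rho$, and induction on $j$ gives the result. ∎

*Proof of Lemma 3.* Under the measure of Lemma 1, given the marks and the past, the unmarked particles at time $p$ are independent with law $\Phi_p$. Each factor of the double product in $\mathcal E$ is thus a conditional probability density. This proves the first two assertions. Next,
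$$-\theta\sum_{j\notin J_p}\bar g_p(\zeta_p^j)=-k\eta_p^N(\bar g_p)+k\theta\{g_p^*-\Phi_p(g_p)\},$$
and $e^x\le1+x+x^2e^{|x|}/2$ gives
$$(N-k)\log\Phi_p(e^{-\theta\bar g_p})\le k\theta e^{\theta b}w_p/2.$$
Now (2) follows from $e^{\theta b}\le1+2\theta b$ and $w_p\le b^2/4$. ∎

*Proof of Lemma 4.* Label each particle of a new generation by the subfilter, if any, for which it is eligible. Given the past and all these labels, the (parent, state) pairs are independent. A pair with a given label has the selection–mutation law of that subfilter.

Which particles are retained, and whether failure occurs, depend only on the labels. If a subfilter fails, generate this and all its later generations by fresh draws from its own selection–mutation law. Whatever the labels, the new generations are then independent samples of the prescribed sizes from the correct laws. ∎

*Proof of Lemma 5.* The preceding argument also applies when the coins enter the labels. A child of particle 1 is eligible for exactly one of the first two probes, and in each of them the target has half its usual selection weight. Given $\mathcal F_{p-1}$ and the targets, the first three completed probes are therefore independent ideal probes. The first two identities follow.

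Under $\tilde{\mathbb P}$, apply the same argument to the unmarked particles. Each draw in the fourth probe has density at least $e^{-\theta b}$ with respect to its ideal conditional law. It is thus within total variation distance $\theta b$ of that law. There are at most $(\ell+1)^2m_0\le b^2$ draws. Given its target, the probe can therefore be coupled to an ideal one with error probability at most $\theta b^3$. Its value lies in $[0,b]$, and averaging over the choice of target gives the last assertion. ∎

### A.2 Validity

We need two standard martingale estimates, with explicit constants.

**Lemma 6.** *Let $(\mathcal H_p)$ be a filtration and $r\ge1$ an integer. Suppose that $\xi_p$ is $\mathcal H_{p+r}$-measurable, $|\xi_p|\le d$ and $\mathbb E(\xi_p\mid\mathcal H_p)\le\delta$. Then for $u,x>0$,*
$$\mathbb E\exp\Big(u\sum_{p=1}^n\xi_p\Big)\le\exp\Big(nu\delta+\frac{nru^2d^2}2\Big),\qquad \mathbb P\Big\{\sum_{p=1}^n\xi_p>n\delta+d(2rnx)^{1/2}\Big\}\le e^{-x}.$$

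*Proof.* Split the sum into residue classes modulo $r$ and apply Hölder's inequality with equal exponents $r$. Within each class, apply Hoeffding's lemma conditionally, one term at a time. The tail bound follows by optimizing over $u$. ∎

**Lemma 7.** *Let $S'$ be a finite sum of martingale differences bounded in absolute value by $\delta$, and let $V'$ be the sum of their conditional variances. For constants $v>0$ and $\beta,\gamma\in(0,1)$,*
$$\mathbb P\{S'\ge(z_\gamma+2\beta)v^{1/2},\ (1-\beta^3)v\le V'\le v\}\le\gamma+\beta+\frac{14\delta}{\beta^3v^{1/2}} .$$

*Proof.* We use Lindeberg's method. Rescale so that $v=1$, and stop the martingale just before its cumulative conditional variance would exceed 1. This changes nothing on the event in question.

Let $f$ be a nondecreasing $C^2$ piecewise cubic, equal to 0 below $z_\gamma$ and to 1 above $z_\gamma+\beta$, with $|f'''|\le32/\beta^3$. Put $u(s,t)=\mathbb Ef(s+t^{1/2}\xi)$, with $\xi$ standard normal, so that $\mathbb E|\xi|^3\le1.6$.

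Replacing an increment of conditional variance $\varsigma^2\le\delta^2$ by a normal one changes the conditional expectation of $u$ by at most
$$\frac{32}{6\beta^3}(\delta\varsigma^2+1.6\varsigma^3)\le\frac{14\delta\varsigma^2}{\beta^3}.$$
Hence $\mathbb Eu(S',1-V')\le u(0,1)+14\delta/\beta^3\le\gamma+14\delta/\beta^3$. On the event in the statement, $u(S',1-V')\ge1-\beta$ by Chebyshev's inequality. ∎

*Proof of Proposition 1.* Completing $a_p^*$ can only increase it, so we may use its completed value. Apply Lemma 6 under $\tilde{\mathbb P}$ with $r=\ell+1\le b$. By Lemma 5,
$$\mathbb E\Big[\mathcal E\exp\Big\{k\theta\sum_p(a_p^*-g_p^*)\Big\}\Big]\le\exp\big(nk\theta^2b^4+nk^2\theta^2b^3/2\big).$$
By Markov's inequality and (2), outside an event of probability at most $\beta$, either $U_k=0$ or
$$\frac{\log U_k}k+\theta\sum_p\Big\{a_p^*-\Phi_p(g_p)-\frac{w_p}2\Big\}\le\log Z+S+\frac\lambda k+2nk\theta^2b^4 .$$

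Under $\mathbb P$, the variables $\xi_p=\Phi_p(g_p)+w_p/2-a_p''-\hat w_p/2$ are conditionally centred and bounded by $b^2$. By Lemma 6, outside another event of probability at most $\beta$,
$$\theta\sum_p\xi_p\le\theta b^3(n\lambda)^{1/2}\le\lambda/k+nk\theta^2b^6/4 .$$
Add the two inequalities and use $2b^4+b^6/4\le b^6$. ∎

*Proof of Theorem 1: validity.* Only Algorithm 2 remains to be considered. When $L>0$, the observed $a_p,a_p',a_p''$ equal their completed versions, so we work with the latter.

Split $S=S_0+S'$ into the terms with $p\le n_0$ and those with $p>n_0$, and let $V'=N^{-1}\sum_{p>n_0}w_p$. Taken particle by particle, $S$ is a martingale whose increments each lie in a predictable interval of length $b/N$. Consider four events.

* $\Gamma>\log Z+S$. This has probability at most $2\beta$, by Proposition 1.
* $|\hat V-V'|>\Delta$. This has probability at most $2\beta$, by Lemma 6 with $d=5b^2/4$.
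* $S_0>b(n_0\lambda/N)^{1/2}$. This has probability at most $\beta$, by the Azuma–Hoeffding inequality.
* $v\ge\{14b/(N\beta^4)\}^2$, $(1-\beta^3)v\le V'\le v$ and $S'\ge(z_{\alpha-7\beta}+2\beta)v^{1/2}$. Since $v$ is $\mathcal F_{n_0}$-measurable, Lemma 7 applies conditionally and bounds the probability by $\alpha-5\beta$.

If none of these events occurs, then $L\le Z$. The four probability bounds sum to $\alpha$. ∎

### A.3 Estimates for regular models

Under (A1), the functions $Q_{p,q}1$ and $h_{p,q}$ each vary by a factor of at most $\kappa^2$. Every kernel of the form $M_p(x,dy)\psi(y)/M_p\psi(x)$ has Dobrushin coefficient at most $1-\kappa^{-2}$. Thus $\pi$ is the law of a Markov chain that forgets its past geometrically, and
$$\operatorname{osc}(Q_{p,q}f/Q_{p,q}1)\le e^{-c(q-p)}\operatorname{osc}(f). \tag{4}$$
Taking $q=t+1$ and $f=h_{t+1,n}$ shows that
$$h_{p,n}/h_{p,t}\ \text{ is constant up to a factor }1+O(e^{-c(t-p)}). \tag{5}$$

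We also use the usual telescoping decomposition. Fix a time $p$ and a probability measure $\mu$, and let $\mu_q(f)=\mu(Q_{p,q}f)/\mu(Q_{p,q}1)$. For a population with empirical measures $\nu_p,\nu_{p+1},\dots$, set $\phi_p=\mu$ and $\phi_{q+1}(f)=\nu_q(G_qM_{q+1}f)/\nu_q(G_q)$. Define
$$\Pi_r=\prod_{q=p}^r\frac{\nu_q(G_q)}{\mu_q(G_q)},\qquad e_{q,r}(f)=\frac{(\nu_q-\phi_q)(Q_{q,r}f)}{\mu_q(Q_{q,r}1)} .$$
Then, with $\Pi_{p-1}=1$,
$$\Pi_{r-1}\nu_r(f)-\mu_r(f)=\sum_{q=p}^r\Pi_{q-1}e_{q,r}(f). \tag{6}$$

For $f=\bar G_r=G_r/\mu_r(G_r)$, the left side is $\Pi_r-1$. Suppose all the local errors $e_{q,r}(\bar G_r)$ in the first $j$ generations are at most $\delta\le1/(4j)$ in absolute value. Induction gives $|\Pi_r-1|\le(1+\delta)^j-1$. In those generations, therefore,
$$\Pi_r=1+O(j\delta),\qquad \nu_r(G_r)=\mu_r(G_r)\{1+O(j\delta)\}. \tag{7}$$

Finally, define
$$H_p=h_p/\Phi_p(h_p),\qquad \tilde v_p=\Phi_p(H_p^2)-1,\qquad V=N^{-1}\sum_p\tilde v_p .$$
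Under (A1), $\kappa^{-2}\le H_p\le\kappa^2$. Since $\Phi_{p+1}(h_{p+1,n})=\eta_p^N(h_{p,n})/\eta_p^N(G_p)$,
$$Z^N/Z=\prod_{p=1}^n\eta_p^N(H_p). \tag{8}$$

Statements below about probes or about $\tilde{\mathbb P}$ refer to the parameters of Section 4.4, for which $\theta=O(N^{-1/2})$.

**Lemma 8.** *Assume (A1). For large $N$, uniformly in $p$ and the past, $\sup|g_p-H_p|\le N^{-4}$. Each of the first three probes fails with probability at most $N^{-4}$ given $\mathcal F_{p-1}$. The same holds for the fourth under $\tilde{\mathbb P}$, given $\tilde{\mathcal F}_{p-1}$.*

*Proof.* Apply (6) with $\mu=\Phi_p$ to the whole system and to each completed subfilter, giving the target half mass in $\nu_p$. The functions in the local errors are uniformly bounded. The target, the marked particles and the reweighting shift the conditional means of these errors by $O(1/m_0+\theta b)=o(\ell^{-2})$.

Fix a small constant $\delta_0>0$. Since $m_i\ge\ell^5$, Hoeffding's inequality shows that all local errors are at most $\delta_0\ell^{-2}$, except with probability $O(e^{-c\ell})$. As long as this holds, (7) shows that the mean potentials of a subfilter and of the whole system have ratio $1+O(\delta_0/\ell)$. The number of eligible particles in the next generation is then conditionally binomial, with mean at least
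$$m_i\{1-1/(4\ell)\}\ge m_{i+1}+\ell^4/2.$$
It falls below $m_{i+1}$ with probability at most $e^{-c\ell^3}$. Since $e^{-c\ell}$ is smaller than any power of $1/N$, the claims about failure follow.

Now consider an ideal probe with target $x$, and put $y=\Phi_p(h_{p,t})$. By the same argument, each event $A_i=\{|Z_i/y-1|\le1/10\}$ has probability $1-O(e^{-c\ell})$. A factorization as in (8) gives $\mathbb E(Z_i/y)^2\le C(1+C\ell^{-5})^{\ell}\le C$. Unbiasedness of the particle filter gives
$$\mathbb E(Z_i)=y\quad(i\ge1),\qquad \mathbb E(2m_0sZ_0)=h_{p,t}(x).$$
By the Cauchy–Schwarz inequality, $y'=\mathbb E(Z_1\mid A_1)=y\{1+O(e^{-c\ell})\}$.

On $\bigcap_iA_i$ the value of the probe is (3). Condition on $A_1,\dots,A_\ell$ and on an outcome of subfilter 0 lying in $A_0$. The series in (3) then has mean
$$\sum_{i=0}^\ell(1-y'/Z_0)^i=(Z_0/y')\{1+O(4^{-\ell})\}.$$
Average over subfilter 0, using Cauchy–Schwarz again to remove the restriction to $A_0$. This gives $g_p(x)=h_{p,t}(x)/y+O(e^{-c\ell})$, and (5) completes the proof. ∎

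**Lemma 9.** *Assume (A1) and $|f|\le1$. Under $\tilde{\mathbb P}$, given $\tilde{\mathcal F}_{p-\ell}$ and the entire marked paths, $\Phi_p(f)-\eta_p(f)$ has mean and second moment $\tilde O(\theta)$. Under $\mathbb P$, given $\mathcal F_{p-\ell}$, both are $\tilde O(1/N)$. Histories with nonpositive index are trivial.*

*Proof.* For $1\le q<p$ let $r_q=\eta_q^N(Q_{q,p}f)/\eta_q^N(Q_{q,p}1)$, and let $r_0=\eta_p(f)$. Then
$$r_{p-1}=\Phi_p(f),\qquad r_{q-1}=\Phi_q(Q_{q,p}f)/\Phi_q(Q_{q,p}1).$$
Rescale so that $1\le Q_{q,p}1\le\kappa^2$. Under $\tilde{\mathbb P}$, given the past and the marked paths, $(\eta_q^N-\Phi_q)(F)$ has mean and second moment $O(\theta b)$ for each bounded $F$. By Taylor's theorem, so has $r_q-r_{q-1}$.

Sum over at most $\ell$ steps, and note that $r_{\max(p-\ell,0)}=\eta_p(f)+O(e^{-c\ell})$ by (4). Under $\mathbb P$ the same argument applies with $1/N$ in place of $\theta b$. ∎

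**Lemma 10.** *Assume (A1), $R=N/n\to\infty$ and $k=O(R^{1/2}\log R)$. Then $\mathbb P(D_k>0)\to1$ and*
$$k^{-1}\log(D_k/c_k^{\,n})\ge-(k-1)V/2-o_p(R^{-1/2}).$$

*Proof.* Let $W_0=1$, $T_0=0$ and
$$W_p=\prod_{q\le p}\eta_q^N(H_q),\qquad W_p^i=\frac{W_{p-1}}N\sum_{j:E_p^j=i}H_p(\zeta_p^j),\qquad T_p=\sum_i(W_p^i)^2 .$$
The process $W_p$, and each $W_p^i$ for $p\ge1$, is a martingale, and $\rho=T_n/W_n^2$. Since $\mathbb EW_n^2\le(1+C/N)^n$, Doob's inequality gives $\max_p|W_p-1|=O_p(R^{-1/2})$. Conditional independence of the draws gives
$$\mathbb E(T_p\mid\mathcal F_{p-1})=(1-1/N)T_{p-1}+W_{p-1}^2(1+\tilde v_p)/N .$$

Suppose $p\ge2$ and $W_{p-1}\le2$. Draw $j$ adds an amount $\xi_j\le C/N$ to one family $i$. Omitting it changes $T_p$ by $2\xi_jW'+\xi_j^2$, where $W'$ is the mass that family receives from the other draws. Given the past, for each fixed $i$,
$$\mathbb E(\xi_j;E_p^j=i)=W_{p-1}^i/N,\qquad \mathbb E(W'^2)\le(W_{p-1}^i)^2+CW_{p-1}^i/N.$$
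The Efron–Stein inequality and $\sum_i(W_{p-1}^i)^3\le T_{p-1}^{3/2}$ now yield
$$\operatorname{var}(T_p\mid\mathcal F_{p-1})\le CN^{-1}\big(T_{p-1}^{3/2}+T_{p-1}/N+N^{-2}\big).$$
For $p=1$ this bound holds directly, by independence.

Stop when $W_p>2$ or $T_p>R^{-0.9}$. The martingale part of the stopped process $T$ has variance $O(R^{-2.35})$. Up to and including the stopping time, therefore, uniformly in $p$,
$$T_p\le N^{-1}\sum_{q\le p}W_{q-1}^2(1+\tilde v_q)+O_p(R^{-1.1})=O_p(1/R).$$
So stopping has vanishing probability, and $\rho\le1/R+V+O_p(R^{-1.1})$. In particular $k\rho\to0$ in probability.

Lemma 2 and the inequality $-n\log c_k\ge k(k-1)/(2R)$ give
$$k^{-1}\log(D_k/c_k^{\,n})\ge-(k-1)(\rho-1/R)/2-O_p(k^2/R^2).$$
Both $kR^{-1.1}$ and $k^2/R^2$ are $o(R^{-1/2})$. ∎

### A.4 Sharpness

By passing to subsequences, we may treat $n\le N^{1/20}$ and $n>N^{1/20}$ separately. In all cases of Theorem 1, $\tau^2\asymp n/N$.

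*Proof of Theorem 1: sharpness for $n\le N^{1/20}$.* Apply (6) with $p=1$ and $\mu=M_1$, to the whole system and to each completed subfilter, for $f\in\{\bar G_r,h_r,h_r^2\}$. In cases 1 and 2 the functions in the local errors are uniformly bounded. By Hoeffding's inequality, all local errors are at most $N^{-1/6}$, except with probability $O\{\exp(-cN^{1/15})\}$.

Since $nN^{-1/6}=o(m^{-1/4})$, (7) shows that each expected number of eligible particles exceeds the required number by at least $m^{3/4}/2$. By the binomial tail bound, with probability tending to one no subfilter fails.

For a completed subfilter, (6) reads
$$Z_i/Z-1=\sum_q\Pi_{q-1}(\nu_q-\phi_q)(h_q).$$
Stop this martingale after the first generation with a local error above $N^{-1/6}$, and call the result $Y_i-1$. The $Y_i$ are independent and identically distributed with mean 1. With probability tending to one, $Y_i=Z_i/Z$ for all $i$.

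Before stopping, (6) gives $\Pi_{q-1}=1+o(1)$ and $\operatorname{var}_{\phi_q}(h_q)=v_{q,n}+o(1)$, uniformly in $q$. All sizes are $m\{1+o(1)\}$, and each draw contributes $O(1/m)$. Hence $\operatorname{var}(Y_i)\sim\sigma_n^2/m$ and, by the Azuma–Hoeffding inequality, $\mathbb E(Y_i-1)^4=O(n^2/m^2)$.

Since $Bm\sim N$, Lyapunov's theorem gives $(\bar Y-1)/\tau\to\mathcal N(0,1)$. Also, in probability,
$$\sum_i\frac{(Y_i-\bar Y)^2}{(B\tau)^2}\to1,\qquad\sum_i\frac{(Y_i-\bar Y)^4}{(B\tau)^4}\to0 .$$
Write $d_i=\xi_i/\sum_{j=0}^B\xi_j$, with independent unit exponentials $\xi_j$. Then
$$\sum_{i=1}^Bd_iY_i-\bar Y=\frac{\sum_{i=1}^B(\xi_i-1)(Y_i-\bar Y)-\xi_0\bar Y}{\sum_{j=0}^B\xi_j}.$$
As $B\tau\to\infty$, Lyapunov's theorem shows that the conditional law of this quantity divided by $\tau$ converges to $\mathcal N(0,1)$ in probability. Thus $L/Z=\bar Y-z_\alpha\tau+o_p(\tau)$. Since $\tau\to0$, this proves sharpness. ∎

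*Proof of Theorem 1: sharpness for $n>N^{1/20}$.* Here $\Lambda\to\infty$, $\Lambda=O(\log N)$ and $k\tau\ge c\Lambda$. In case 2, $nk\theta^2=O(\tau\Lambda^3/n)$. In case 3, eventually $k=1$ and $nk\theta^2=O(\tau N^{-\epsilon/2})$. In both cases $\theta n^{1/2}=\tilde O(\tau N^{-1/40})$. Consequently
$$\lambda/k=o(\tau),\qquad\tilde O(\theta n^{1/2}+nk\theta^2)=o(\tau). \tag{9}$$

**Step 1: the variances.** By Lemma 9 and Taylor's theorem, $\mathbb E(\tilde v_p-v_{p,n}\mid\mathcal F_{p-\ell})=\tilde O(1/N)$. For $t\in\{n_1,n_0,n\}$, Lemmas 5, 6 and 8 then give
$$\sum_{p\le t}(\tilde v_p-v_{p,n})=\tilde O_p\Big(t^{1/2}+\frac tN\Big),\qquad\Big|\sum_{p\le t}(\hat w_p-\tilde v_p)\Big|+\Big|\sum_{p\le t}(a_p''-1)\Big|=\tilde O_p(t^{1/2}). \tag{10}$$
In particular $V/\tau^2\to1$ in probability and $V-\tau^2=o_p(\tau)$. By Lemma 8 and the martingale central limit theorem, $S/\tau\to\mathcal N(0,1)$.

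By (5), $\sum_{p\le t}v_{p,n}=\sigma_t^2+O(1)$. Hence (A2) and (10) show that $v/(1+\beta^3/2)$ and $\hat V$ both equal $\tau^2\{1+O_p(1/\log N)\}$. Moreover $\beta^3\ge c(\log N)^{-3/4}$ and $\Delta=\tilde O(\tau^2n^{-1/2})$. The test in step 3 of Algorithm 2 is therefore passed with probability tending to one. So is the test in step 1, by Lemmas 8 and 10. Since $\beta\to0$,
$$\log L=\Gamma-z_\alpha\tau+o_p(\tau). \tag{11}$$

**Step 2: expansion of $U_k$.** Let $x_p=\eta_p^N(H_p)-1$. As $H_p$ is bounded above and away from zero, Taylor's theorem shows that $\log(1+x_p)-x_p$ has conditional mean $-\tilde v_p/(2N)+O(N^{-2})$ and conditional variance $O(N^{-2})$. By (8), Lemma 8 and (9),
$$\log(Z^N/Z)=S-V/2+o_p(\tau). \tag{12}$$
Using Lemma 10 in case 2, and $U_1=Z^N$ in case 3, we obtain
$$k^{-1}\log U_k-\log Z\ge S-\frac\theta2\sum_p\tilde v_p-o_p(\tau).$$
Put $Y_p=H_p^*-1-\tilde v_p$ and $Y_p'=a_p^*-1-\tilde v_p$, where $a_p^*$ is the observed value. Substituting the last display into (2) and into the definition of $\Gamma$, and using (9), (10) and Lemma 8, gives
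$$k^{-1}\log\mathcal E\ge\theta\sum_pY_p-o_p(\tau),\qquad\Gamma-\log Z\ge S+\theta\sum_pY_p'-o_p(\tau). \tag{13}$$

**Step 3: the marked paths.** Their law is known under $\tilde{\mathbb P}$, but we need a statement under $\mathbb P$. The first inequality in (13) allows us to pass from one measure to the other.

By Lemma 9 and Taylor's theorem, given $\tilde{\mathcal F}_{p-\ell}$ and the marked paths, $Y_p$ has $\tilde{\mathbb P}$-mean $h_p^*-\eta_p(h_p^2)+\tilde O(\theta)$. The unmarked particles up to a given time depend on the marked paths only up to that time. Given $\tilde{\mathcal F}_{p-\ell}$, the marked paths therefore continue according to the transitions of $\pi$. By geometric forgetting, $h_p^*$ has conditional mean $\eta_p(h_p^2)+O(e^{-c\ell})$. It follows that
$$\tilde{\mathbb E}(Y_p\mid\tilde{\mathcal F}_{p-\ell})=\tilde O(\theta).$$
By Lemmas 5 and 8, the same holds for $Y_p'$. Lemma 6 with $r=2\ell$, together with (9), gives
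$$\tilde{\mathbb E}\exp\Big\{-k\theta\sum_p(Y_p+Y_p')\Big\}\le\exp\{\tilde O(nk^2\theta^2)\}=e^{o(k\tau)} .$$

Fix $\delta>0$ and let $\Omega=\{U_k>0,\ \log\mathcal E\ge k\theta\sum_pY_p-\delta k\tau\}$. By (13), $\mathbb P(\Omega)\to1$. Changing measure,
$$\mathbb E\big(1_\Omega e^{-k\theta\sum_pY_p'}\big)=\tilde{\mathbb E}\big(1_\Omega\,\mathcal E^{-1}e^{-k\theta\sum_pY_p'}\big)\le e^{\delta k\tau+o(k\tau)} .$$
Since $k\tau\to\infty$, Markov's inequality gives
$$\mathbb P\Big(\Omega,\ \theta\sum_pY_p'\le-2\delta\tau\Big)\le e^{-\delta k\tau+o(k\tau)}\to0.$$

The second inequality in (13) now yields $\Gamma\ge\log Z+S-o_p(\tau)$, and Proposition 1 supplies the reverse inequality. By (11),
$$\log L-\log Z=S-z_\alpha\tau+o_p(\tau),$$
which proves sharpness. The comparison with (1) follows from (12) and $V=\tau^2+o_p(\tau)$. ∎

### A.5 Proof of Theorem 2

Let the $X_p$ be independent and uniform on $\{-1,1\}$, and let $G_p(x)=1+\varepsilon x$ with $0<\varepsilon<1$. Then (A1)–(A2) hold, with $\sigma_n^2=n\varepsilon^2$. The pairs consisting of the states of one generation and the parent indices of the next are independent over time.

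*Part 1.* Let $K$ be the number of distinct Eve indices at time $n$. By concavity in the selection weights, $j\le N$ particles have on average at most
$$N\{1-(1-1/N)^j\}\le j-j(j-1)/(3N)$$
distinct parents. Let $1+y_r$ be the expected number of ancestors of the final population $r$ generations back. Jensen's inequality gives $y_{r+1}\le y_r-y_r^2/(3N)$. Thus $\mathbb EK\le1+3N/(n-1)$, whatever the value of $\varepsilon$.

Now modify the model. Attach to each initial state an independent Bernoulli$(\delta)$ label, inherited by all its descendants. Multiply $G_n$ by $\delta'>0$ when the label is 0. The normalizing constant becomes $\{\delta+(1-\delta)\delta'\}Z$. The record is unchanged if all $K$ surviving Eves have label 1. Applying validity in the modified model and letting $\delta'\downarrow0$, we obtain in the original model
$$\mathbb E\big(\delta^K1\{L>\delta Z\}\big)\le\alpha . \tag{14}$$

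Choose $\gamma>0$ with $e^{-\gamma}(1-2\gamma)>\alpha$. Choose $k_0$, depending only on $t$ and $\gamma$, such that $\limsup\mathbb P(K>k_0)\le\gamma$. Take $\delta=e^{-\gamma/k_0}$. If $L$ were sharp, then
$$\mathbb P(L>\delta Z)\to\mathbb P\{\mathcal N(0,1)>z_\alpha-\gamma/(k_0\varepsilon t^{1/2})\}.$$
This limit exceeds $1-\gamma$ for sufficiently small $\varepsilon$. The left side of (14) would then have lower limit at least $e^{-\gamma}(1-2\gamma)>\alpha$, a contradiction.

*Part 2.* Take $\varepsilon=1/2$ and $n\ge2$, the case $n=1$ being trivial. Along the lineage of a fixed terminal particle, the first $n-1$ states are independent with mean $\mathbb Ef(\bar X)$. Here $\bar X$ is the average of $N$ independent uniform signs and $f(x)=(x+1/2)/(1+x/2)$. Since $f''\le-2/9$ on $[-1,1]$, this mean is at most $1/2-1/(9N)$. Under $\pi$, the states are independent with mean $1/2$.

Let $A$ be the set of paths whose first $n-1$ states have average at most $1/2-1/(18N)$. By Hoeffding's inequality, $\pi(A)\le\omega$, and all $N$ terminal lineages lie in $A$ with probability at least $1-N\omega$.

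Modify the model by including the running sum in the state and multiplying $G_n$ by $\omega$ outside $A$. The new normalizing constant is at most $2\omega Z$, and the two records agree with probability at least $1-N\omega$. Validity in the modified model gives the stated inequality.

If $\liminf n/N^3>0$, then $N\omega\to0$ and eventually $\log(2\omega)\le-c\tau$. A sharp bound would satisfy
$$\liminf\mathbb P(L>2\omega Z)\ge\mathbb P\{\mathcal N(0,1)>z_\alpha-c\}>\alpha,$$
contradicting that inequality. ∎
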